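\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title{Obstructions to Finite-Dimensional Optimality Conditions\\ in Nash Mean Field Type Control}
\author{Claude}
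\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two competing coalitions whose feedbacks depend on both distributions. Bensoussan, Huang and Lauri\`ere observed that the six adjoint and Fokker--Planck equations of this problem do not form a closed system, and they turned to master equations. We ask whether a longer list of equations would close. For the two crowd aversion models they consider, taken on the torus with noise and zero terminal cost, we prove that four equations suffice if one crowd ignores the other, and that otherwise no finite number does. Here the unknowns are functions of $(x,t)$, the equations are built from smooth pointwise nonlinearities, derivatives and time-independent convolutions, and they only have to reproduce the Taylor series of the equilibrium flows at the terminal time. Next we take general smooth couplings and quadratic control costs, with a nondegeneracy condition at the terminal time. We show that every smooth positive flow with the right terminal Taylor series is an equilibrium flow of a game whose costs agree with the given ones to infinite order along that flow. Finally, in $\RR^n$ and with the kinetic energy as the only running cost, terminal costs alone can make the two means follow any prescribed smooth curves.
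\end{abstract}

\section{Introduction}

\subsection{General introduction}

Mean field games (MFG) and mean field type control (MFC) describe a large population of optimizing agents through its distribution \cite{LL,HMC,BFY}. Much of their usefulness comes from the fact that this distribution can be computed from two partial differential equations in the state space of a single agent: a backward Hamilton--Jacobi--Bellman (HJB) equation and a forward Fokker--Planck (FP) equation. There is also a master equation on the space of measures \cite{CDLL}, but the HJB--FP system gives its characteristics, and one can solve for a single characteristic without knowing the others.

Bensoussan, Huang and Lauri\`ere \cite{BHL} compare four models with two populations. Three of them lead to two HJB and two FP equations. The fourth is Nash mean field type control (NMFC), in which each population acts as a coalition and uses a feedback that depends on both distributions. For this model they derive six equations, which still contain derivatives of the opponent's feedback with respect to the distributions. They conclude that the equilibrium has to be described by master equations.

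Their computation shows that one particular list of unknowns does not close. It leaves open the possibility that another list does. Indeed, in \cite[Section 5.1]{BHL} a simpler variant of the problem is closed with the help of two additional adjoint states, and linear-quadratic games are closed by adding Riccati matrices. So we ask: \emph{can the master equations of NMFC be avoided by adding more equations?} The question has two readings.

\smallskip
(1) One may fix a model and look for a finite system of PDEs adapted to it. We do this for the crowd aversion models of \cite{LW,AD}, which are the nonlinear examples of \cite{BHL}, on the torus and with zero terminal cost. We allow any finite number of unknown functions of $(x,t)$, smooth pointwise nonlinearities, and time-independent translation-invariant linear operators. Theorem~\ref{th:closure} says that such a system can reproduce the terminal Taylor series of the equilibrium flows if and only if one crowd ignores the other. For weak nonlocal aversion, Proposition~\ref{pr:true} gives the corresponding impossibility for actual equilibria.

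(2) One may look for necessary conditions of any form which hold for all smooth data and, like a maximum principle, use the data only through their derivatives along the flow. Under a nondegeneracy assumption at the terminal time $T$, Theorem~\ref{th:flow} determines everything that such conditions can say about a smooth positive flow. They can prescribe its Taylor series at $T$, given its endpoint, and nothing else.

\smallskip
The derivative of the opponent's feedback already appears in the adjoint equations of Starr and Ho \cite{SH}. If equilibrium is required from one initial state only, this derivative can be chosen freely, which is Ba\c{s}ar's informational nonuniqueness \cite[Chapter 6]{BO}. Theorem~\ref{th:flow} can be seen as an iteration of that idea to all orders, with feedbacks that are in equilibrium from every initial condition. Dana and Montrucchio \cite{DM} realize prescribed dynamics in discrete-time duopolies by choosing the payoffs, whereas here the costs are fixed to infinite order along the flow. Classes of games whose open-loop equilibria are feedback equilibria are identified in \cite{Fe}. Bressan and Shen \cite{BS1,BS2} studied the hyperbolicity and ill-posedness of the Bellman system in finite dimension.

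In the mean field setting, Fujii \cite{Fu} constructs equilibria between coalitions from forward-backward stochastic differential equations, without feedback on the opponent's distribution. Discrete-time games between coalitions are studied in \cite{LaL}. Mou, Zhang and Zhou \cite{MZZ} solve general master equations in short time, provided that the equilibrium is characterized by a McKean--Vlasov forward-backward system. We are not aware of an earlier proof that a mean field model admits no finite closure.

\subsection{Mathematical framework}\label{sec:frame}

Except in Section~\ref{sec:kin}, the state space is $\TT=(\RR/2\pi\ZZ)^n$ with normalized Lebesgue measure. Let $\cP$ be the set of pairs $m=(m_1,m_2)$ of probability measures, and let $\one$ be the uniform pair. Throughout, $i\in\{1,2\}$ and $j=3-i$. Population $i$ chooses a bounded Lipschitz feedback $v_i(x,m,t)$. Its distribution solves $\partial_tm_i-\nu\Delta m_i+\diver(v_im_i)=0$, with $\nu>0$, and its cost is
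\[
J_i(v_1,v_2)=\int_0^T\Big[\int\tfrac12|v_i|^2m_i\,dx+F_i(m_t,t)\Big]dt+G_i(m_T).
\]
This is the NMFC problem of \cite{BHL} with drift $g_i=v_i$ and a quadratic cost of control.

A functional on $\cP\times[0,T]$ is \emph{smooth} if it has functional derivatives $\partial_{m_{l_1}}\cdots\partial_{m_{l_r}}V(m,t)(x_1,\dots,x_r)$ of every order $r\ge0$, and if all their derivatives in $(x_1,\dots,x_r,t)$ exist and are jointly continuous. We normalize these kernels to have zero mean in each variable. A \emph{flow} is a family $(m_t)_{0\le t\le T}$ of pairs of positive probability densities, smooth in $(x,t)$. Set
\[
\cL V=\nu\sum_{l=1}^2\int\Delta\partial_{m_l}V\;m_l\,dx,\qquad
\Gamma_l(V,W)=\int D\partial_{m_l}V\cdot D\partial_{m_l}W\;m_l\,dx .
\]
The Bellman system of \cite[Section 3.5]{BHL}, whose functional derivatives are the four master equations, reads
\begin{equation}\label{bellman}
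\cE_i(V):=\partial_tV_i+\cL V_i-\tfrac12\Gamma_i(V_i,V_i)-\Gamma_j(V_i,V_j)=-F_i,\qquad V_i(\cdot,T)=G_i .
\end{equation}
Let $V$ be a smooth solution and $\hat v_i=-D\partial_{m_i}V_i$. If population $j$ uses $\hat v_j$, differentiating $V_i(m_t,t)$ in time gives
\begin{equation}\label{verif}
J_i=V_i(m_0,0)+\frac12\int_0^T\!\!\int|v_i-\hat v_i|^2m_i\,dx\,dt .
\end{equation}
Hence $\hat v$ is a Nash equilibrium, and the same holds from every initial time and distribution. The \emph{equilibrium flows} are the solutions of
\begin{equation}\label{fp}
\partial_tm_i=\nu\Delta m_i+\diver\big(m_i\,D\partial_{m_i}V_i(m_t,t)\big).
\end{equation}
As in \cite{BHL}, the adjoint states are $u_i=\partial_{m_i}V_i(m_t,t)$ and $u_{-i}=\partial_{m_j}V_i(m_t,t)$. Differentiating \eqref{bellman} in $m_i$ shows that, up to an additive function of time,
\begin{equation}\label{adjoint}
\begin{split}
-\partial_tu_i-\nu\Delta u_i+\tfrac12|Du_i|^2={}&\partial_{m_i}F_i(m_t,t)(x)\\
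&-\int Du_{-i}(\xi,t)\cdot D_\xi\partial_{m_i}\partial_{m_j}V_j(m_t,t)(x,\xi)\,m_j(\xi,t)\,d\xi .
\end{split}
\end{equation}
The last term is the one that is not determined by the adjoint states.

Put $\tau=T-t$. Solving \eqref{bellman} order by order gives a unique formal solution $V^\sharp=\sum_l\tau^lV^{[l]}(m)$. For each pair $m_T$ of smooth positive densities, \eqref{fp} then has a unique formal solution $m^\sharp\in C^\infty(\TT)^2[[\tau]]$ equal to $m_T$ at $\tau=0$. We denote its adjoint states by $u^\sharp_{\pm i}$. These series are the Taylor series at $T$ of any smooth solution and of its equilibrium flows, but they are defined whether or not such a solution exists. They are also defined for costs that are local in $m$, in which case $V^{[l]}$ is the integral of a function of $m$ and finitely many of its derivatives.

\bigskip
Sections~\ref{sec:closure} and~\ref{sec:flow} treat questions (1) and (2), and they are independent of each other. Section~\ref{sec:ex} returns to the crowd models and ends with an example in which only the terminal costs are chosen.

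\section{Closure Problem for Two Crowds}\label{sec:closure}

\subsection{Definition of the problem}

We take real numbers $\Lambda_{il}$ and the costs
\begin{equation}\label{crowd}
F_i(m)=\sum_{l=1}^2\Lambda_{il}\int(\phi*m_l)\,m_i\,dx,\qquad G_i=0 .
\end{equation}
For integers $k\ge1$ let $z_k=\hat\phi(k,0,\dots,0)$. We assume one of the following.
\begin{itemize}
\item[(L)] $\phi$ is the Dirac mass at $0$, so that $z_k=1$.
\item[(NL)] $\phi$ is smooth and even, and $z_k\ne0$ for infinitely many $k$.
\end{itemize}

Let $Y=(Y_1,\dots,Y_N)$ be real functions of $(x,\tau)$, with $N\ge2$. An \emph{expression} is obtained from $Y_1,\dots,Y_N$ by finitely many operations of two kinds:
\begin{itemize}
\item[(a)] convolution of an expression with a distribution on $\TT$ that does not depend on time;
\item[(b)] pointwise composition $\Theta(\tau,Z_1,\dots,Z_p)$ of expressions $Z_1,\dots,Z_p$ with a function $\Theta$ that is smooth near the values at which it is used.
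\end{itemize}
Operation (a) includes derivatives of any order, the inverse Laplacian, integration over $\TT$, and convolution with $\phi$ or any other kernel. A \emph{finite system} is a system
\begin{equation}\label{system}
\partial_\tau Y=\cN(\tau,Y)
\end{equation}
whose $N$ right-hand sides are expressions. We do not ask it to be well posed. The HJB--FP systems of \cite[Section 5.2]{BHL} are finite systems with $N=4$.

\begin{problem}[Closure]\label{pb:closure}
Find a finite system and a terminal map $m_T\mapsto\cT(m_T)\in C^\infty(\TT)^{N-2}$ such that:
\begin{enumerate}
\item $\cT$ commutes with translations and sends smooth curves to smooth curves;
\item for every pair $m_T$ of smooth positive densities, the formal solution of \eqref{system} with $Y|_{\tau=0}=(m_T,\cT(m_T))$ satisfies $(Y_1,Y_2)=m^\sharp$.
\end{enumerate}
\end{problem}

Only the agreement of Taylor series is required, as it would be in a formal derivation of optimality conditions. In particular, the problem does not presuppose that the master equations are solvable.

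\begin{theorem}\label{th:closure}
Let $\nu>0$, let the costs be given by \eqref{crowd}, and assume (L) or (NL). Problem~\ref{pb:closure} has a solution if and only if $\Lambda_{12}\Lambda_{21}=0$. In that case one can take $N=4$.
\end{theorem}

Suppose first that $\Lambda_{12}=0$, the case $\Lambda_{21}=0$ being symmetric. By induction on the order, $V_1^\sharp$ does not depend on $m_2$. In the last term of \eqref{adjoint}, the factor $Du_{-i}$ then vanishes for $i=1$, and the second derivative of $V_j$ vanishes for $i=2$. Additive functions of time in $u_i$ do not affect $m$. Hence the four equations
\[
\partial_tm_i=\nu\Delta m_i+\diver(m_iDu_i),\qquad
-\partial_tu_i-\nu\Delta u_i+\tfrac12|Du_i|^2=2\Lambda_{ii}\,\phi*m_i+\Lambda_{ij}\,\phi*m_j,
\]
with $u_i(\cdot,T)=0$, solve Problem~\ref{pb:closure}.

In the rest of the section we assume that $\Lambda_{12}\Lambda_{21}\ne0$ and that Problem~\ref{pb:closure} has a solution, and we derive a contradiction. The idea is that a perturbation of $\one$ with high frequency $k$ evolves with infinitely many of the exponential rates $(2q-1)\nu k^2$, $q\ge0$, while a finite system can produce only finitely many. Asymptotic expansions are used in a similar spirit to exclude linear differential equations in \cite{FGS}.

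\subsection{Linearized Bellman system}\label{sec:lin}

The series $V_i^\sharp$ is invariant under translations and under $x\mapsto-x$. Its first derivative at $\one$ is therefore constant in $x$, and its second derivative acts on each Fourier mode by a real symmetric $2\times2$ matrix. Fix $k\ge1$, and call $P^i(\tau)$ this matrix for the mode $\cos kx_1$. Let $E_l=e_le_l^\top$, where $(e_1,e_2)$ is the standard basis of $\RR^2$. At $m=\one+\eta\,\xi\cos kx_1$, with $\xi\in\RR^2$, we have up to $O(\eta^3)$
\begin{align*}
V_i^\sharp&=V_i^\sharp(\one)+\tfrac{\eta^2}4\,\xi^\top P^i\xi, &
\cL V_i^\sharp&=-\tfrac{\eta^2}2\,\nu k^2\,\xi^\top P^i\xi,\\
F_i&=F_i(\one)+\tfrac{\eta^2}4\,z_k\,\xi^\top Q^i\xi, &
\Gamma_l(V_i^\sharp,V_l^\sharp)&=\tfrac{\eta^2}2\,k^2\,\xi^\top P^iE_lP^l\xi,
\end{align*}
where
\[
Q^1=\begin{pmatrix}2\Lambda_{11}&\Lambda_{12}\\ \Lambda_{12}&0\end{pmatrix},\qquad
Q^2=\begin{pmatrix}0&\Lambda_{21}\\ \Lambda_{21}&2\Lambda_{22}\end{pmatrix}.
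\]
For a pair $P=(P^1,P^2)$ of symmetric matrices, define
\[
\cR(P)^i=P^iE_iP^i+P^iE_jP^j+P^jE_jP^i,\qquad K(P)=E_1P^1+E_2P^2 .
\]
We write $\cR(P,P')$ for the symmetric bilinear map associated with $\cR$.

Set $\Pi=k^2P$ and $(\alpha,\beta)=(\nu k^2,k^2z_k)$. The terms of order $\eta^2$ in \eqref{bellman} give
\begin{equation}\label{riccati}
\partial_\tau\Pi=\beta Q-2\alpha\Pi-\cR(\Pi),\qquad\Pi(0)=0 .
\end{equation}
By \eqref{fp}, the formal flow ending at $\one+\eta\,\xi\cos kx_1$ is $\one+\eta\,M(\tau)\xi\cos kx_1+O(\eta^2)$, where
\begin{equation}\label{response}
\partial_\tau M=\big(\alpha I+K(\Pi)\big)M,\qquad M(0)=I .
\end{equation}
Equations \eqref{riccati}--\eqref{response} define $M=M(\tau;\alpha,\beta)$ for all $(\alpha,\beta)\in\CC^2$. Its Taylor coefficients in $\tau$ are polynomials in $(\alpha,\beta)$.

\subsection{Necessary conditions of closure}

\begin{lemma}\label{le:finite}
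There is a finite-dimensional subspace $H\subset\CC[[\tau]]$ with the following property. For every $k\ge1$ there are $c_0,\dots,c_{2N}\in H$, not all zero, such that
\[
\sum_{l=0}^{2N}c_l(\tau)\,\partial_\tau^lM(\tau;\nu k^2,k^2z_k)=0 .
\]
\end{lemma}

\begin{proof}
Let $Y^0$ be the formal solution associated with $m_T=\one$. It does not depend on $x$, since $\cT$ and $\cN$ commute with translations. The linearization at $Y^0$ of an expression acts on the Fourier coefficient of index $(k,0,\dots,0)$ by a row vector. The entries of this vector lie in a finite-dimensional subspace of $\CC[[\tau]]$ that does not depend on $k$. This follows by induction on the expression: operation (a) multiplies the vector by a complex number, and operation (b) combines such vectors with coefficients that are fixed series in $\tau$. Thus the linearization of $\cN$ acts by an $N\times N$ matrix $A_k(\tau)$ with entries in a fixed finite-dimensional space.

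Differentiate at $\eta=0$ the solutions associated with $m_T=\one+\eta\,e_l\cos kx_1$, $l=1,2$, and take twice their Fourier coefficients. We obtain an $N\times2$ matrix $Z$ with $\partial_\tau Z=A_kZ$, whose upper $2\times2$ block is $M$. Hence $\partial_\tau^lM=B_lZ$, where
\[
B_0=(I\;\;0),\qquad B_{l+1}=\partial_\tau B_l+B_lA_k .
\]
The entries of $B_0,\dots,B_{2N}$ again lie in a finite-dimensional space independent of $k$. These $2N+1$ matrices have $2N$ entries each, so they are linearly dependent over the field $\CC((\tau))$. By Cramer's rule there is a nontrivial relation whose coefficients are zero or, up to sign, minors of order at most $2N$ in their entries. All such minors lie in one finite-dimensional space $H$.
\end{proof}

\begin{lemma}\label{le:line}
There are $c_0,\dots,c_{2N}\in\CC[[\tau]][\alpha]$, not all zero, such that
\begin{equation}\label{relation}
\sum_{l=0}^{2N}c_l(\tau,\alpha)\,\partial_\tau^lM(\tau;\alpha,\alpha/\nu)=0 .
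\end{equation}
\end{lemma}

\begin{proof}
Let $(h_a)$ be a basis of $H$. Form the matrix whose columns list the Taylor coefficients of the series $h_a\,\partial_\tau^lM$, $0\le l\le 2N$. It has finitely many columns, and its entries are polynomials in $(\alpha,\beta)$. By Lemma~\ref{le:finite}, each maximal minor $p(\alpha,\beta)$ vanishes at all the points $(\nu k^2,k^2z_k)$.

Under (L), it follows that $p(\alpha,\alpha/\nu)\equiv0$. Under (NL) we even have $p\equiv0$. Otherwise we could write $p=\beta^b\big(p_0(\alpha)+\beta p_1(\alpha,\beta)\big)$ with $p_0\ne0$. Since $z_k$ decreases faster than any power of $k$, we would get $p_0(\nu k^2)\to0$ along the infinitely many $k$ with $z_k\neq0$, which is impossible.

In both cases the columns, restricted to $\beta=\alpha/\nu$, are linearly dependent over $\CC[\alpha]$. This is \eqref{relation}.
\end{proof}

\subsection{High frequency expansion}

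We substitute $\tau=\ve s$, $\alpha=1/\ve$ and $\beta=\alpha/\nu$, and we write $\tilde\Pi=\ve\Pi$. Then \eqref{riccati}--\eqref{response} become
\begin{equation}\label{scaled}
\partial_s\tilde\Pi=\frac\ve\nu Q-2\tilde\Pi-\cR(\tilde\Pi),\qquad \partial_sM=\big(I+K(\tilde\Pi)\big)M .
\end{equation}
The substitution sends the monomials $\tau^a\alpha^b$ to the distinct monomials $s^a\ve^{a-b}$, and $b$ is bounded in the coefficients $c_l$. After multiplication by a suitable power of $\ve$, the relation \eqref{relation} therefore takes the form
\begin{equation}\label{LM}
\Big(\sum_{r\ge0}\ve^rL_r\Big)M=0,\qquad L_0\ne0,
\end{equation}
where each $L_r$ is a scalar differential operator in $s$ with polynomial coefficients.

Expand $\tilde\Pi=\sum_{r\ge1}\ve^r\Pi_r(s)$ and $M=\sum_{r\ge0}\ve^rM_r(s)$. From \eqref{scaled} we have $\Pi_1=(1-e^{-2s})Q/(2\nu)$ and $M_0=e^sI$. The other terms vanish at $s=0$ and satisfy
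\[
\Pi_r'+2\Pi_r=-\sum_{a=1}^{r-1}\cR(\Pi_a,\Pi_{r-a}),\qquad M_r'-M_r=\sum_{a=1}^rK(\Pi_a)M_{r-a}.
\]
By induction, $\Pi_r$ and $e^{-s}M_r$ are combinations of $e^{-2qs}$, $0\le q\le r$, with coefficients polynomial in $s$, and the coefficients of $e^{-2rs}$ are constant. Call these constants $\pi_r$ and $\sM_r$. They are given by $\pi_1=-Q/(2\nu)$, $\sM_0=I$ and
\[
2(r-1)\pi_r=\sum_{a=1}^{r-1}\cR(\pi_a,\pi_{r-a}),\qquad -2r\,\sM_r=\sum_{a=1}^rK(\pi_a)\sM_{r-a}.
\]
In terms of the generating series $\sP(w)=-\frac12\sum_{r\ge1}\pi_rw^{r-1}$ and $\sM(w)=\sum_{r\ge0}\sM_rw^r$, this reads
\begin{equation}\label{homog}
\sP'=-\cR(\sP),\quad\sP(0)=\frac Q{4\nu},\qquad\quad \sM'=K(\sP)\sM,\quad\sM(0)=I .
\end{equation}

The coefficient of $\ve^r$ in \eqref{LM} is $L_0M_r+L_1M_{r-1}+\dots+L_rM_0=0$. The exponential $e^{(1-2r)s}$ occurs only in the first term, and distinct exponentials are linearly independent over the polynomials. Hence
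\[
\big(L_0\,e^{(1-2r)s}\big)\,\sM_r=0\qquad\text{for every }r .
\]
The nonzero operator $L_0$ annihilates only finitely many exponentials. So $\sM_r=0$ for large $r$, that is, \emph{$\sM$ is a polynomial}.

\subsection{Homogeneous Riccati system}

The next lemma contradicts this conclusion and completes the proof of Theorem~\ref{th:closure}.

\begin{lemma}\label{le:poly}
Let $Q^1,Q^2$ be symmetric $2\times2$ matrices with nonzero off-diagonal entries. Then the solution $\sM$ of \eqref{homog} is not a polynomial.
\end{lemma}

\begin{proof}
Write
\[
\sP^1=\begin{pmatrix}a_1&b_1\\ b_1&c_1\end{pmatrix},\qquad
\sP^2=\begin{pmatrix}c_2&b_2\\ b_2&a_2\end{pmatrix},\qquad
K=K(\sP)=\begin{pmatrix}a_1&b_1\\ b_2&a_2\end{pmatrix}.
\]
Then $b_1(0)b_2(0)\neq0$, and the equation for $\sP$ is
\begin{equation}\label{abc}
a_i'=-a_i^2-2b_1b_2,\qquad b_i'=-(a_1+a_2)b_i-c_ib_j,\qquad c_i'=-b_i^2-2a_jc_i .
\end{equation}
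Let $d_i=\exp\int_0^wa_i$, so that $\det\sM=d_1d_2$. Consider the row vectors $y_1=(b_1,c_1)$ and $y_2=(c_2,b_2)$. From \eqref{abc},
\[
y_i'=-y_iK-a_jy_i,\qquad e_i^\top(K'+K^2)=-b_jy_i .
\]
The first identity shows that $d_j\,y_i\sM$ is constant, equal to $y_i(0)\ne0$. Since $\sM''=(K'+K^2)\sM$, the second identity gives
\[
e_i^\top\sM''=-\frac{b_j}{d_j}\,y_i(0).
\]

Suppose that $\sM$ is a polynomial. Then $p_1=b_1/d_1$ and $p_2=b_2/d_2$ are nonzero polynomials, and so is $b_1b_2=p_1p_2\det\sM$. On the other hand, $K=\sM'\sM^{-1}$ is rational, so $d_1=b_1/p_1$ is rational. Its logarithmic derivative $a_1$ therefore tends to $0$ at infinity, and so does $a_1'$. By \eqref{abc}, $2b_1b_2=-a_1'-a_1^2$ tends to $0$ at infinity. This is impossible for a nonzero polynomial.
\end{proof}

\begin{remark}
When the feedbacks depend on $x$ only, the same computation leads to $K'=-K^2$, so that $\sM=I+wK(0)$. Only the two rates $\pm\nu k^2$ remain, and they belong to the HJB and FP equations.
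\end{remark}

\begin{remark}
Theorem~\ref{th:closure} does not cover unknowns with several space variables, or convolution kernels that depend on time. The next section places no restriction on the form of the conditions, but it requires them to hold for all smooth data.
\end{remark}

\section{Realization Problem along a Flow}\label{sec:flow}

\subsection{Definition of the problem}

In this section $F$ and $G$ are arbitrary smooth data. One could try to close \eqref{adjoint} by adding the second derivatives of $V$ along the flow as unknowns, then the third derivatives, and so on. Any condition obtained in this way involves the data only through their derivatives at the points $(m_t,t)$. It is therefore satisfied by every flow for which the following problem can be solved.

\begin{problem}[Realization]\label{pb:real}
Given a flow $(m_t)$, find smooth running costs $\tilde F$ such that:
\begin{enumerate}
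\item $\tilde F-F$ and all its derivatives vanish at $(m_t,t)$, for every $t\in[0,T]$;
\item the Bellman system with data $(\tilde F,G)$ has a smooth solution on $\cP\times[0,T]$ of which $(m_t)$ is an equilibrium flow.
\end{enumerate}
\end{problem}

We say that $m_T$ is \emph{two-sided} if neither $Du^\sharp_{-1}$ nor $Du^\sharp_{-2}$ is the zero series. This means that each coalition is affected, at some finite order in $T-t$, by a displacement of the other.

\begin{theorem}\label{th:flow}
Let $F,G$ be smooth, and let $(m_t)$ be a flow whose endpoint $m_T$ is two-sided. Problem~\ref{pb:real} has a solution if and only if the Taylor series of $(m_t)$ at $T$ is $m^\sharp$. In that case one can also prescribe $u_{-1}$ and $u_{-2}$ to be any smooth functions of zero mean which have Taylor series $u^\sharp_{-1}$ and $u^\sharp_{-2}$ at $T$ and are nonconstant in $x$ for each $t<T$.
\end{theorem}

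The condition is necessary, because the recursion that defines $m^\sharp$ uses only the derivatives of the data at $(m_T,T)$. To prove that it is sufficient, we construct a smooth $V$ with $V(\cdot,T)=G$ and the required adjoint states, such that the residuals
\[
R_i(V)=\cE_i(V)+F_i
\]
vanish to infinite order along the flow.

We call a function \emph{flat} if it vanishes at $t=T$ together with all its time derivatives. Let $\cI_r$ be the space of flat smooth functionals whose derivatives in $m$ of order less than $r$ vanish at every point $(m_t,t)$. A \emph{form of degree $r$} is a homogeneous polynomial of degree $r$ in $\mu=m-m_t$, given by integration against kernels that are smooth on $\TT^r\times[0,T]$ and flat. By Taylor expansion, an element of $\cI_r$ is equal to a form of degree $r$ modulo $\cI_{r+1}$.

\subsection{Adjoint states}

Let $u_i(\cdot,t)$ be the solution with zero mean of the elliptic equation
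\begin{equation}\label{ui}
\diver(m_iDu_i)=\partial_tm_i-\nu\Delta m_i .
\end{equation}
It is smooth in $(x,t)$. Its Taylor series at $T$ is determined by that of the flow, so it is $u_i^\sharp$.

Choose $u_{-i}$ as in the statement. Such functions exist: a Borel sum of $u_{-i}^\sharp$ is nonconstant in $x$ for $t<T$ close to $T$, and we can reparametrize time away from $T$ to stay in that range. By two-sidedness,
\begin{equation}\label{kappa}
\kappa_i(t):=\int|Du_{-i}|^2m_j\,dx\ge c\,(T-t)^p\qquad\text{on }[0,T],
\end{equation}
for some $c>0$ and some integer $p$.

By Borel's lemma in the time variable, there is a smooth $V^*$ whose Taylor series at $T$ is $V^\sharp$. Its residuals are flat. The functions $u_i-\partial_{m_i}V_i^*(m_t,t)$ and $u_{-i}-\partial_{m_j}V_i^*(m_t,t)$ are flat too, so they are the kernels of a form $W_i^1$ of degree one. Put
\[
W_i^0(t)=\int_t^TR_i(V^*+W^1)(m_s,s)\,ds .
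\]
Then $V^*+W^0+W^1$ has the adjoint states $u_{\pm i}$ along the flow, and its residuals belong to $\cI_1$.

\subsection{Higher derivatives along the flow}

\begin{lemma}\label{le:step}
Let $r\ge1$. Suppose that $V$ is smooth, has the adjoint states $u_{\pm i}$ along the flow, and has residuals in $\cI_r$. Then there is a pair $W$ of forms of degree $r+1$ such that the residuals of $V+W$ belong to $\cI_{r+1}$.
\end{lemma}

\begin{proof}
For any pair $W$ of forms of degree $r+1$,
\begin{align*}
R_i(V+W)-R_i(V)={}&\Big[\partial_tW_i+\cL W_i-\Gamma_1(W_i,V_1)-\Gamma_2(W_i,V_2)\Big]-\Gamma_j(V_i,W_j)\\
&-\tfrac12\Gamma_i(W_i,W_i)-\Gamma_j(W_i,W_j).
\end{align*}
The second line belongs to $\cI_{2r}\subset\cI_{r+1}$. Write $dW_i[\zeta]=\sum_l\int\partial_{m_l}W_i\,\zeta_l\,dx$ for the derivative in a direction $\zeta=(\zeta_1,\zeta_2)$. The first derivatives of $W$ vanish to order $r$ on the flow. Modulo $\cI_{r+1}$, we may thus evaluate their coefficients at $m=m_t$, and $\partial_tW_i\equiv-dW_i[\partial_tm_t]$. The bracket is then congruent to $dW_i[\zeta]$ with
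\[
\zeta_l=-\partial_tm_l+\nu\Delta m_l+\diver(m_lDu_l),
\]
which is zero by \eqref{ui}. There remains
\begin{equation}\label{cross}
R_i(V+W)\equiv R_i(V)+dW_j[X_j]\pmod{\cI_{r+1}},
\end{equation}
where the direction $X_j(t)$ has $j$-th component $\diver(m_{j}(\cdot,t)Du_{-i}(\cdot,t))$ and $i$-th component $0$. So the residual of each coalition can be corrected with the value function of its opponent.

Let $S_i$ be the form of degree $r$ congruent to $R_i(V)$. For $t<T$, the linear functional $\ell_j(\mu)=-\kappa_i^{-1}\int u_{-i}\,d\mu_j$ satisfies $\ell_j(X_j)=1$. Define
\[
W_j(\mu)=-\int_0^{\ell_j(\mu)}S_i(\mu-\theta X_j)\,d\theta .
\]
This is a homogeneous polynomial of degree $r+1$. Its kernels are finite sums of smooth flat functions divided by powers of $\kappa_i$. By \eqref{kappa} they extend smoothly to $t=T$ and are flat, so $W_j$ is a form. Differentiating in the direction $X_j$ gives
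\[
dW_j[X_j]=-S_i\big(\mu-\ell_j(\mu)X_j\big)+\int_0^{\ell_j(\mu)}\frac d{d\theta}S_i(\mu-\theta X_j)\,d\theta=-S_i(\mu).
\]
We conclude by \eqref{cross}.
\end{proof}

Forms of degree at least two do not change the adjoint states. We can therefore iterate the lemma. This gives pairs of forms $W^r$ of degree $r$ such that the residuals of $V^*+W^0+\dots+W^r$ belong to $\cI_r$, for every $r\ge1$.

\subsection{Bellman system}

It remains to sum the series. We need a version of Borel's lemma on $\cP$.

\begin{lemma}\label{le:borel}
There are smooth functionals $\chi_r$, each equal to $1$ near $\{(m_t,t):0\le t\le T\}$, such that $\sum_{r\ge1}\chi_rW^r$ converges uniformly together with all its derivatives.
\end{lemma}

\begin{proof}
Fix $r$. Consider the Fourier coefficients of the kernels of $W^r$ and of their first $r$ time derivatives. Let $b(\lambda)$ be the supremum of their moduli, over all times and all frequencies $(k_1,\dots,k_r)$ with $\max_a|k_a|\ge\lambda$. The function $b$ decreases faster than any power. Hence
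\[
q(\mu)=\sum_{l=1}^2\sum_{k\in\ZZ^n}b(|k|)^{1/r}\,|\hat\mu_l(k)|^2,\qquad\mu=m-m_t,
\]
is a smooth functional, and it vanishes on the flow.

If $c$ is one of these coefficients, with frequency $(k_1,\dots,k_r)$, then $|c|\le b(|k_a|)$ for every $a$. Thus $|c|^{1/(2r)}|\hat\mu_l(\pm k_a)|\le q^{1/2}$. Applying this to the factors $\hat\mu$ in the Fourier series of $W^r$ uses at most the power $|c|^{1/2}$, and the remaining power of $|c|$ is still rapidly decreasing. Each differentiation removes at most one factor $\hat\mu$. So the derivatives of $W^r$ of total order $d\le r$, in the measure, time and space variables, are $O(q^{(r-d)/2})$.

Take $\chi_r=\chi(q/\delta_r)$, where $\chi\in C_c^\infty(\RR)$ equals $1$ near $0$ and $0<\delta_r\le1$. The derivatives of $\chi_r$ of order $d$ are $O(\delta_r^{-d})$. Those of $\chi_rW^r$ of order at most $r/3$ are then $O(\delta_r^{r/6})$, with constants independent of $\delta_r$. We choose $\delta_r$ so that they are at most $2^{-r}$.
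\end{proof}

Set $V=V^*+W^0+\sum_{r\ge1}\chi_rW^r$ and $\tilde F_i=-\cE_i(V)$. Then $V$ is a smooth solution of the Bellman system with data $(\tilde F,G)$. Its adjoint states along $(m_t)$ are $u_{\pm i}$, so $(m_t)$ is an equilibrium flow by \eqref{ui}.

Along the flow, the derivatives in $m$ of $R_i(V)$ of order less than $r$ depend only on those of $V$ of order at most $r$. They are therefore the same as for $V^*+W^0+\dots+W^r$, and they vanish. Differentiating these identities in $t$ shows that the mixed derivatives vanish as well. Since $F_i-\tilde F_i=R_i(V)$, Theorem~\ref{th:flow} is proved.

\begin{remark}
For the other three models of \cite{BHL}, replacing the costs by others with the same first derivatives along a flow does not change whether this flow solves the HJB--FP system. Note also that we do not claim that $\tilde F$ is close to $F$ away from the flow.
\end{remark}

\section{Examples}\label{sec:ex}

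\subsection{Aversion in crowd motion}

\paragraph{Local aversion.}
The model of Lachapelle and Wolfram \cite{LW} is case (L) with $\Lambda_{11}=\Lambda_{22}=1$ and $\Lambda_{12}=\Lambda_{21}=\lambda>0$. By Theorem~\ref{th:closure}, with zero terminal cost it has no closure, however small $\lambda$ is and however large $\nu$ is.

The proof uses the costs only through the matrices $Q^i$, and Lemma~\ref{le:poly} allows any diagonal entries. The same conclusion therefore holds for $F_i=\int\varphi_i(m_1(x),m_2(x))\,m_i(x)\,dx$ with $\varphi_i$ smooth, provided that the mixed second derivatives of both functions $(\mu_1,\mu_2)\mapsto\mu_i\varphi_i(\mu_1,\mu_2)$ are nonzero at $(1,1)$.

\paragraph{Nonlocal aversion.}
Let $\phi$ be smooth and even, with nonzero integral and support in a ball of radius less than $\pi$, as for the short-range kernels of Aurell and Djehiche \cite{AD}. Its marginal in $x_1$ is nonzero and vanishes on an interval. It is thus not a trigonometric polynomial, and (NL) holds.

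Suppose that $\Lambda_{12}\Lambda_{21}\ne0$, and allow terminal costs $G_i=\int\psi_im_i\,dx$ with $\psi_i$ smooth. Then
\[
Du^\sharp_{-i}=\tau\,\Lambda_{ij}\,D\phi*m_{i}(\cdot,T)+O(\tau^2),
\]
so $m_T$ is two-sided as soon as both functions $\phi*m_i(\cdot,T)$ are nonconstant. Any flow on $[0,T-\delta]$, $\delta>0$, can be continued to $[0,T]$ so as to have the Taylor series $m^\sharp$ at such an endpoint. It suffices to extend it slightly and to interpolate with a Borel sum of $m^\sharp$. By Theorem~\ref{th:flow}, conditions of the second kind considered in the introduction put no restriction on the motion of the crowds before time $T-\delta$.

For weak aversion we can also state the obstruction of Section~\ref{sec:closure} for actual equilibria. The existence argument uses Fourier norms of the type employed by Lei and Lin \cite{LeL} for the Navier--Stokes equations.

\begin{proposition}\label{pr:true}
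Assume \eqref{crowd}, (NL), $\Lambda_{12}\Lambda_{21}\ne0$ and
\[
(|\Lambda_{i1}|+|\Lambda_{i2}|)\sum_{k\in\ZZ^n\setminus\{0\}}|\hat\phi(k)|\le\nu^2/8,\qquad i=1,2 .
\]
For every $T>0$, the Bellman system has a smooth solution for which no finite system has the following property: for every pair $\zeta$ of trigonometric polynomials with zero mean, the equilibrium flows starting from $\one+\eta\zeta$, $|\eta|$ small, are the first two components of solutions $Y^\eta$ that are smooth in $(x,t,\eta)$, with $Y^0$ independent of $x$ and $\zeta$.
\end{proposition}

\begin{proof}
Consider the monomials $\mathbf e(m)=\prod_{a=1}^r\hat m_{l_a}(k_a)$, with $k_a\in\ZZ^n\setminus\{0\}$, and give them the weight $\omega(\mathbf e)=\sum_a|k_a|$. They are bounded by $1$ on $\cP$. We have $\cL\mathbf e=-\nu\big(\sum_a|k_a|^2\big)\mathbf e$ and $\sum_a|k_a|^2\ge\omega(\mathbf e)$. Moreover, $\Gamma_l(\mathbf e,\mathbf e')$ is obtained by replacing a factor $\hat m_l(k)$ of $\mathbf e$ and a factor $\hat m_l(k')$ of $\mathbf e'$ by $-k\cdot k'\,\hat m_l(k+k')$, in all possible ways. It is thus a combination of monomials of weight at most $\omega(\mathbf e)+\omega(\mathbf e')$, and the moduli of the coefficients add up to at most $\omega(\mathbf e)\,\omega(\mathbf e')$.

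For a series $V=\sum V_{\mathbf e}(t)\,\mathbf e$ and an integer $s\ge0$, put
\[
\|V\|_s=\sum_{\mathbf e\ne1}\omega(\mathbf e)^s\sup_t|V_{\mathbf e}(t)| ,
\]
and take the maximum of the two norms for a pair. Let $\mathcal DS$ be the solution of $\partial_tV+\cL V=-S$ with $V(T)=0$, computed coefficient by coefficient. The preceding remarks give
\[
\|\mathcal DS\|_{s+1}\le\nu^{-1}\|S\|_s,\qquad
\|\Gamma_l(V,W)\|_s\le\sum_{a=0}^s\binom sa\|V\|_{1+a}\|W\|_{1+s-a}.
\]
Let $\Psi(V)_i=\mathcal D\big(F_i-\frac12\Gamma_i(V_i,V_i)-\Gamma_j(V_i,V_j)\big)$. Since $\|F\|_0\le\nu^2/8$, the map $\Psi$ preserves the ball $\|V\|_1\le\nu/6$ and is $\frac12$-Lipschitz on it. On this ball we also have, for $s\ge1$,
\[
\|\Psi(V)\|_{s+1}\le\tfrac12\|V\|_{s+1}+C_s\big(1+\|V\|_s^2\big).
\]
By induction on $s$, the iterates starting from $0$ are bounded in every norm, and so is their limit $V$. The constant term does not enter the right-hand side and is found by integration in time. Each derivative in $m$ or $x$ costs at most a factor $\omega(\mathbf e)$, and time derivatives are given by the equation. Hence $V$ is a smooth solution of \eqref{bellman}. Like the iterates, it is real and invariant under translations and under $x\mapsto-x$.

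The computation of Section~\ref{sec:lin} now holds on all of $[0,T]$, and $M(T)$ is defined. For $\zeta=M(T)e_l\cos kx_1$, the derivative at $\eta=0$ of the equilibrium flow is $M(\tau)e_l\cos kx_1$. If a finite system had the stated property, we could linearize it at $Y^0$ and take Taylor series at $\tau=0$, and the proof of Lemma~\ref{le:finite} would apply. The rest of Section~\ref{sec:closure} uses only the conclusion of that lemma, and it leads to a contradiction.
\end{proof}

\subsection{Purely kinetic running costs}\label{sec:kin}

We finally take $\RR^n$ as state space and $F_i=0$. We work with distributions that have a first moment, and we write $\overline m_i=\int x\,m_i\,dx$. In the other three models of \cite{BHL}, and in NMFC with feedbacks depending on $x$ only, the HJB equations then have no source term. Consequently $\int Du_i\,m_i\,dx$ is conserved by sufficiently regular solutions, and the means move at constant velocity whatever the terminal costs. For NMFC with feedback on the distributions, the means can do anything, and the running costs need not be modified.

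\begin{theorem}\label{th:means}
Let $\gamma_1,\gamma_2:[0,T]\to\RR^n$ be smooth curves. There are terminal costs $G_i$, which are smooth Lipschitz functions of $(\overline m_1,\overline m_2)$, and a solution of \eqref{bellman} with $F=0$, which is a smooth function of $(\overline m_1,\overline m_2,t)$ on $\RR^{2n}\times[0,T]$, with the following properties. The feedbacks $\hat v_i$ are bounded and Lipschitz, and they form a Nash equilibrium from every initial condition. If the initial means are $\gamma_i(0)$, then the means at time $t$ are $\gamma_i(t)$.
\end{theorem}

We reduce the Bellman system to a hyperbolic system, as in \cite{BS1}, and solve it with the roles of space and time exchanged, as in the control of nodal profiles \cite{Li}.

\begin{proof}
Solutions that depend on different coordinates can be added, so we may assume $n=1$. Let $L$ be a large constant and $z=\overline m_1+\overline m_2$. We look for
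\[
V_i=L\,\overline m_j+\int_{-\infty}^zp_i(y,t)\,dy,
\]
with $p_i$ smooth and compactly supported in $\RR\times[0,T]$. Then $\cL V_i=0$ and $\hat v_i=-p_i(z,t)$, and \eqref{bellman} holds if
\begin{equation}\label{conslaw}
\partial_tp_i=\partial_z\big(\tfrac12p_i^2+(L+p_i)p_j\big).
\end{equation}
Put $p_i=2r_i+r_i^2/L$ and $r_\pm=r_1\pm r_2$. Since $L+p_i=(L+r_i)^2/L$, equation \eqref{conslaw} follows from
\[
\partial_tr_\pm=c_\pm\,\partial_zr_\pm,\qquad c_\pm=p_1+p_2\pm\frac{(L+r_1)(L+r_2)}L .
\]

Extend $\gamma_i$ to $\RR$ so that $\dot\gamma_i$ is supported in $[-1,T+1]$, and let $\gamma=\gamma_1+\gamma_2$. In the variables $t$ and $\zeta=(z-\gamma(t))/L$, the system reads
\begin{equation}\label{sidewise}
\partial_\zeta r_\pm=s_\pm(t,r)\,\partial_tr_\pm,\qquad s_\pm=\frac L{c_\pm+\dot\gamma(t)} .
\end{equation}
For $r$ in a bounded set, $s_\pm\mp1$ and its first derivatives are $O(1/L)$. We solve \eqref{sidewise} as an evolution in $\zeta$, in both directions, for $t\in\RR$. At $\zeta=0$ we impose $r_i=\sqrt{L^2-L\dot\gamma_i}-L$, which means $p_i=-\dot\gamma_i$. These data are supported in $[-1,T+1]$ and bounded in $C^1$, uniformly for large $L$.

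A diagonal quasilinear hyperbolic system with such data has a local smooth solution, which persists as long as its $C^1$ norm stays bounded and its values stay in a compact set where the coefficients are smooth \cite[Chapter 4]{Ho}. Here $r_\pm$ is constant along its characteristics, so it stays bounded. Along the same characteristics, $y_\pm=\partial_tr_\pm$ satisfies
\[
\Big|\frac{dy_\pm}{d\zeta}\Big|\le\frac CL\,\big(1+|y_+|+|y_-|\big)\,|y_\pm| .
\]
For $L$ large, the solution therefore exists for $|\zeta|\le2T+3$, and $|s_\pm|\ge\frac12$. A characteristic through a point with $t\in[0,T]$ and $|\zeta|>2T+2$ meets $\{\zeta=0\}$ outside the support of the data. So $r$ vanishes at such points, and we extend it by zero to all $\zeta\in\RR$, for $t\in[0,T]$.

We have obtained the required $p$, and we set $G_i=V_i(\cdot,T)$. The identity \eqref{verif} gives the Nash property. In equilibrium the means solve $\frac d{dt}\overline m_i=-p_i(\overline m_1+\overline m_2,t)$. Since $p_i(\gamma(t),t)=-\dot\gamma_i(t)$, the solution starting from $(\gamma_1(0),\gamma_2(0))$ is $(\gamma_1,\gamma_2)$.
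\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AD} A. Aurell and B. Djehiche. Mean-field type modeling of nonlocal crowd aversion in pedestrian crowd dynamics. \emph{SIAM J. Control Optim.}, 56:434--455, 2018.

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder. \emph{Dynamic Noncooperative Game Theory}. Second edition, SIAM, 1999.

\bibitem{BFY} A. Bensoussan, J. Frehse, and P. Yam. \emph{Mean Field Games and Mean Field Type Control Theory}. Springer, 2013.

\bibitem{BHL} A. Bensoussan, T. Huang, and M. Lauri\`ere. Mean field control and mean field game models with several populations. arXiv:1810.00783, 2018.

\bibitem{BS1} A. Bressan and W. Shen. Small BV solutions of hyperbolic noncooperative differential games. \emph{SIAM J. Control Optim.}, 43:194--215, 2004.

\bibitem{BS2} A. Bressan and W. Shen. Semi-cooperative strategies for differential games. \emph{Internat. J. Game Theory}, 32:561--593, 2004.

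\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{DM} R.-A. Dana and L. Montrucchio. Dynamic complexity in duopoly games. \emph{J. Econom. Theory}, 40:40--56, 1986.

\bibitem{Fe} C. Fershtman. Identification of classes of differential games for which the open loop is a degenerate feedback Nash equilibrium. \emph{J. Optim. Theory Appl.}, 55:217--231, 1987.

\bibitem{FGS} P. Flajolet, S. Gerhold, and B. Salvy. On the non-holonomic character of logarithms, powers, and the $n$th prime function. \emph{Electron. J. Combin.}, 11(2):A2, 2005.

\bibitem{Fu} M. Fujii. Probabilistic approach to mean field games and mean field type control problems with multiple populations. arXiv:1911.11501, 2019.

\bibitem{Ho} L. H\"ormander. \emph{Lectures on Nonlinear Hyperbolic Differential Equations}. Springer, 1997.

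\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem{LW} A. Lachapelle and M.-T. Wolfram. On a mean field game approach modeling congestion and aversion in pedestrian crowds. \emph{Transportation Res. Part B}, 45:1572--1589, 2011.

\bibitem{LaL} G. Lambrecht and M. Lauri\`ere. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LeL} Z. Lei and F. Lin. Global mild solutions of Navier--Stokes equations. \emph{Comm. Pure Appl. Math.}, 64:1297--1304, 2011.

\bibitem{Li} T. Li. Exact boundary controllability of nodal profile for quasilinear hyperbolic systems. \emph{Math. Methods Appl. Sci.}, 33:2101--2106, 2010.

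\bibitem{MZZ} C. Mou, J. Zhang, and J. Zhou. Local well-posedness of general mean field game master equations. arXiv:2606.29132, 2026.

\bibitem{SH} A. W. Starr and Y. C. Ho. Nonzero-sum differential games. \emph{J. Optim. Theory Appl.}, 3:184--206, 1969.

\end{thebibliography}
}

\end{document}
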